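# An Implicit Algorithm for Maximal Monotone Operators and Strict Pseudocontractions without a Common Solution: Sharp Residual Bounds in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit algorithm of [1] has vanishing residuals when a fixed point problem and a monotone inclusion share a solution. We determine how far this hypothesis can be weakened to approximate solvability. If the ball of radius $R$ contains approximate common solutions with error $o(1/R)$, the residuals still vanish. In every dimension greater than one, $O(1/R)$ is not enough. At this critical rate we find the exact worst-case residual. Its square carries the factor $0$ on the line, $1/4$ in the plane, $1/2$ in every higher finite dimension, and $1$ in infinite dimension. With no solvability assumption, the residual and the rescaled norm of a nonzero net follow a Lipschitz curve in hyperbolic space, and every such curve occurs if one more dimension is allowed. An application to equilibrium problems is given.

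## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
We allow $\alpha=\infty$, by which we mean $A=0$. For $0\le\rho<1$, a mapping $S:C\to C$ is a *$\rho$-strict pseudocontraction* if $I-S$ is $\frac{1-\rho}{2}$-inverse strongly monotone. Its fixed point set is $F(S)$. Let $B$ be maximal monotone on $H$ with $\operatorname{dom}B\subset C$, and write $J^B_\lambda=(I+\lambda B)^{-1}$. We call such a triple $(S,A,B)$ a *problem* on $C$.

Fix $0<\kappa<1$ and $0<\lambda<2\alpha$. For $0<t<1-\lambda/(2\alpha)$, the algorithm of [1] is
$$x_t=\frac{\kappa(1-\rho)}{1-\kappa\rho}Sx_t+\frac{1-\kappa}{1-\kappa\rho}\,y_t,\qquad y_t=J_\lambda^B\big((1-t)x_t-\lambda Ax_t\big).\tag{1.1}$$

**Theorem 1.1** ([1, Theorem 3.1 and Proposition 3.5]). *Suppose that $\Omega=F(S)\cap(A+B)^{-1}0$ is nonempty. As $t\to0+$, the residuals $x_t-Sx_t$ and $x_t-y_t$ tend to zero, and $x_t$ converges strongly to the element of $\Omega$ of least norm.*

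Related algorithms, such as those in [2, 3], also seek an exact common solution. For inconsistent problems, the gap between alternating projections onto two closed convex sets is known to converge [4]. For compositions and averages of two resolvents, there is a unique gap vector provided that the combined mapping has a fixed point [5, 6]. The closest result we know for general mappings without fixed points is that averages of asymptotically regular firmly nonexpansive mappings are asymptotically regular [7]. It controls the displacement of the average, in which the individual residuals may cancel.

The net (1.1) exists even when $\Omega=\emptyset$. Suppose that the two problems can be solved simultaneously to any accuracy. Does the net find such approximate solutions? Theorem 3.1 gives the exact accuracy threshold, with constants that are attained for every choice of $\rho,\alpha,\kappa,\lambda$. Theorem 3.2 describes what remains when no solvability is assumed.

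Our examples prescribe some values of the operators and then extend them, a standard device in worst-case analysis; see [8]. The change of variables behind Theorem 3.2 is known in relativity as the conformal map from a Rindler wedge to the product of a line and a hyperbolic space; see [9].

## 2. Preliminaries

Put
$$\gamma=\frac{\lambda}{2\alpha}\in[0,1),\qquad c=\frac{1-\kappa}{2\kappa},\qquad K=1+c,\qquad \delta=K-\frac\gamma2=\frac{1+\kappa}{2\kappa}-\frac{\lambda}{4\alpha}.$$
Then $K\ge\delta>\max\{c,1/2\}$. The mapping
$$D=\frac{\kappa(1-\rho)}{1-\kappa}(I-S)\tag{2.1}$$
is $c$-inverse strongly monotone exactly when $S$ is a $\rho$-strict pseudocontraction.

We measure approximate solvability by
$$\operatorname{def}(u)=\|Du\|+\|u-J_\lambda^B(u-\lambda Au)\|,\qquad u\in C,$$
$$\eta(R)=\inf\{\operatorname{def}(u):u\in C,\ \|u\|\le R\},\qquad L=\limsup_{R\to\infty}R\,\eta(R).\tag{2.2}$$
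The defect $\operatorname{def}$ is continuous and vanishes exactly on $\Omega$. Thus $\Omega\neq\emptyset$ implies $L=0$. The positive weight in (2.1) does not affect whether $L$ is zero or finite.

For a closed subspace $V\subset H$, let $\mathbb H(V)=V\times(0,\infty)$ carry the hyperbolic metric
$$\cosh\operatorname{dist}\big((g,h),(g',h')\big)=\frac{\|g-g'\|^2+h^2+h'^2}{2hh'}.\tag{2.3}$$
Since $\cosh s\ge1+s^2/2$,
$$\operatorname{dist}\big((g,h),(g',h')\big)^2\le\frac{\|g-g'\|^2+(h-h')^2}{hh'}.\tag{2.4}$$

Three lemmas will be used.

**Lemma 2.1.** *For $0<\beta<\infty$, a $\beta$-inverse strongly monotone mapping from a subset of $H$ into $H$ extends to $H$ with the same constant.*

Indeed, $M$ has this property if and only if $I-2\beta M$ is nonexpansive. By the Kirszbraun–Valentine theorem [10], nonexpansive mappings extend to all of $H$.

**Lemma 2.2** (see [11, Chapter II], applied to the inverse operator). *A monotone operator with nonempty graph has a maximal monotone extension whose range lies in the closed convex hull of the original range. A maximal monotone operator with bounded range has domain $H$.*

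The next estimate is standard; compare [12].

**Lemma 2.3.** *If $x,x'\in C$, $f-\lambda Ax\in\lambda B(x+k)$ and $f'-\lambda Ax'\in\lambda B(x'+k')$, then*
$$\langle f-f',\,x-x'+k-k'\rangle\ge-\frac\gamma2\|k-k'\|^2.$$

*Proof.* Let $a=Ax-Ax'$. By monotonicity of $B$, the left side is at least $\lambda\langle a,x-x'+k-k'\rangle$. This is zero if $\alpha=\infty$. Otherwise it is at least
$$\lambda\alpha\|a\|^2-\lambda\|a\|\|k-k'\|\ge-\frac{\lambda}{4\alpha}\|k-k'\|^2.\qquad\square$$

## 3. Main Results

The two residuals in Theorem 1.1 are proportional, since (1.1) gives
$$d_t:=y_t-x_t=Dx_t.$$
We therefore state the results for $d_t$. The parameters $\rho,\alpha,\kappa,\lambda$ are arbitrary in the ranges above and remain fixed.

**Theorem 3.1.** *Let*
$$\theta_H=\begin{cases}0,&\dim H=1,\\ 1/4,&\dim H=2,\\ 1/2,&3\le\dim H<\infty,\\ 1,&\dim H=\infty.\end{cases}$$

*(i) Every problem with $L<\infty$ satisfies*
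$$\limsup_{t\to0+}\|d_t\|^2\le\frac{\theta_HL}{\delta}.\tag{3.1}$$

*(ii) If $\dim H\ge2$ and $0<\ell<\infty$, there is a problem on $C=H$ with $L=\ell$ and equality in (3.1). If $\dim H\ge3$, it can be chosen so that $d_t$ converges.*

*(iii) Let $\dim H\ge2$, and let $\omega$ be a positive function with $\omega(R)\to\infty$ as $R\to\infty$. There is a problem on $C=H$ such that $\eta(R)\to0$ and $\eta(R)\le\omega(R)/R$ for all large $R$, but $\limsup_{t\to0+}\|d_t\|=\infty$.*

**Theorem 3.2.** *(i) For any problem, either $x_t=0$ for all $t$, or $x_t$ never vanishes and there is a $1$-Lipschitz curve $\Gamma:[0,\infty)\to\mathbb H(H)$ such that*
$$\operatorname{dist}\Big(\big(d_t,\sqrt{t/\delta}\,\|x_t\|\big),\ \Gamma\big(\tfrac12\log\tfrac1t\big)\Big)=O(\sqrt t)\qquad(t\to0+).\tag{3.2}$$

*(ii) Conversely, let $H_0$ be a proper closed subspace of $H$. Every $1$-Lipschitz curve $\Gamma:[0,\infty)\to\mathbb H(H_0)$ satisfies (3.2) for some problem on $C=H$.*

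**Remark 3.3.** The existence argument in [1, Remark 3.2] does not use $\Omega\ne\emptyset$. The mappings $\rho I+(1-\rho)S$ and $I-\frac{\lambda}{1-t}A$ are nonexpansive. Hence
$$\kappa\big(\rho I+(1-\rho)S\big)+(1-\kappa)J_\lambda^B\big((1-t)I-\lambda A\big)$$
is a contraction of $C$, and $x_t$ is its unique fixed point. Equivalently, $x_t$ is the unique $x\in C$ satisfying
$$-tx-Dx-\lambda Ax\in\lambda B(x+Dx).\tag{3.3}$$

The proofs rest on two propositions. The first compares the net with approximate solutions of norm at most a multiple of $t^{-1/2}$. For $u\in C$, write
$$r(u)=u-J^B_\lambda(u-\lambda Au),\qquad e(u)=Du+r(u).$$
The mapping $e$ is monotone, because $D$ is monotone and $J^B_\lambda(I-\lambda A)$ is nonexpansive.

**Proposition 3.4.** *Suppose that $L<\infty$, and let $s>0$. For small $t$, choose $u_t\in C$ with $\|u_t\|\le s/\sqrt t$ and $\operatorname{def}(u_t)\le\eta(s/\sqrt t)+t$. Put*
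$$X_t=\sqrt t\,x_t,\qquad U_t=\sqrt t\,u_t,\qquad E_t=e(u_t)/\sqrt t.$$
*Then $\|U_t\|\le s$ and $\limsup_{t\to0+}\|E_t\|\le L/s$. As $t\to0+$, the vectors $X_t$ and $d_t$ are bounded, and*
$$\delta\|d_t\|^2\le\langle X_t+E_t,U_t-X_t\rangle+o(1),\tag{3.4}$$
$$\langle d_t,X_t\rangle\to0,\qquad\langle d_t,U_t\rangle\to0.\tag{3.5}$$

*Proof.* For any $u\in C$ and $r=r(u)$, we have $r-\lambda Au\in\lambda B(u-r)$. Apply Lemma 2.3 to this inclusion and (3.3) to get
$$\Big(1-\frac\gamma2\Big)\|d_t+r\|^2\le\langle -tx_t-d_t-r,\,x_t-u\rangle-t\langle x_t,d_t+r\rangle.\tag{3.6}$$
Inverse strong monotonicity of $D$ gives
$$c\|d_t-Du\|^2\le\langle d_t-Du,x_t-u\rangle.\tag{3.7}$$

Now take $u=u_t$, and write $q_t=Du_t$ and $r_t=r(u_t)$. By (2.2), the stated bounds on $U_t$ and $E_t$ hold, and $q_t,r_t\to0$. Adding (3.6) and (3.7) yields
$$c\|d_t-q_t\|^2+\Big(1-\frac\gamma2\Big)\|d_t+r_t\|^2\le\langle X_t+E_t,U_t-X_t\rangle-\sqrt t\,\langle X_t,d_t+r_t\rangle.\tag{3.8}$$
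The last term has absolute value at most $\frac12\|X_t\|^2+\frac12\|d_t+r_t\|^2$. Since $\gamma<1$, there is a constant $M$ such that, for small $t$,
$$c\|d_t-q_t\|^2+\tfrac12\|X_t\|^2\le M(1+\|X_t\|).$$
Thus $X_t$ and $d_t$ are bounded, and (3.4) follows from (3.8).

The right sides of (3.6) and (3.7) are nonnegative. Their sum is the right side of (3.8), which is bounded. Hence $\langle d_t-q_t,x_t-u_t\rangle$ is bounded. Multiplying by $\sqrt t$, we obtain
$$\langle d_t,X_t-U_t\rangle\to0.$$
In particular, $\limsup|\langle d_t,X_t\rangle|\le s\limsup\|d_t\|$. This holds for every $s>0$, while $d_t$ and $X_t$ do not depend on $s$. Both limits in (3.5) follow. $\square$

The second proposition constructs a problem from prescribed points of the net, indexed by $\mathcal N$, and prescribed approximate solutions, indexed by $\mathcal Z$.

**Proposition 3.5.** *Let $H=H_0\oplus H_1$ be an orthogonal decomposition, and let $\mathcal N\ne\emptyset$ and $\mathcal Z$ be disjoint index sets. For $i\in\mathcal N\cup\mathcal Z$, let $(g_i,p_i,e_i)\in H_0\times H_1\times H_1$, with $g_i=0$ for $i\in\mathcal Z$. Assume that*
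$$\langle e_i-e_j,p_i-p_j\rangle\ge\delta\|g_i-g_j\|^2\qquad\text{for all }i,j,\tag{3.9}$$
$$\langle e_i-e_j,p_i-p_j\rangle\ge\delta\|g_i\|^2+\|e_j\|^2\qquad\text{for }i\in\mathcal N,\ j\in\mathcal Z.\tag{3.10}$$
*Put $w_i=p_i+Ke_i$. There is a problem on $C=H$ with the following properties.*

*(a) If $i\in\mathcal N$, $0<t<1-\gamma$ and $e_i=-\frac{t}{1+Kt}p_i$, then $x_t=w_i$ and $d_t=g_i+\frac c\delta e_i$.*

*(b) If $j\in\mathcal Z$, then $\operatorname{def}(w_j)=\|e_j\|$.*

*(c) If the families $(g_i)$ and $(e_i)$ are bounded, then $B$ has bounded range.*

*Proof.* Let $\chi_i=1$ on $\mathcal Z$ and $\chi_i=0$ on $\mathcal N$. Define
$$q_i=g_i+\frac c\delta e_i,\qquad a_i=\gamma\Big(\frac{e_i}{2\delta}-g_i\Big),\qquad b_i=(1-\gamma)\Big(\frac{e_i}{\delta}-g_i\Big),\qquad v_i=w_i+q_i-\chi_ie_i.$$
Then $q_i+a_i+b_i=e_i$. We shall arrange that
$$Dw_i=q_i,\qquad\lambda Aw_i=a_i,\qquad b_i\in\lambda Bv_i.\tag{3.11}$$

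Let $\Delta$ denote the value at $i$ minus the value at $j$. By (3.9) and $K\ge\delta$,
$$Q:=\delta^{-1}\langle\Delta e,\Delta w\rangle\ge\|\Delta g\|^2+\|\Delta e\|^2.$$
The vector $\Delta g$ is orthogonal to $\Delta e$ and $\Delta w$. As $\delta>\max\{c,1/2\}$, it follows that
$$\langle\Delta q,\Delta w\rangle=cQ\ge c\|\Delta q\|^2,\qquad 2\gamma\langle\Delta a,\Delta w\rangle=\gamma^2Q\ge\|\Delta a\|^2.$$
So the first two prescriptions in (3.11) are consistent. By Lemma 2.1 they extend to mappings $D$ and $A$ on $H$ that are inverse strongly monotone with constants $c$ and $\alpha$. When $\gamma=0$, take $A=0$. Define $S$ by (2.1).

For the third prescription, expand and discard the term $\frac c\delta\|\Delta e\|^2$:
$$\frac{\delta}{1-\gamma}\langle\Delta b,\Delta v\rangle\ge\langle\Delta e,\Delta p\rangle-\delta\|\Delta g\|^2+K\|\Delta e\|^2-\langle\Delta e,\chi_ie_i-\chi_je_j\rangle.$$
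If $\chi_i=\chi_j$, this is nonnegative by (3.9) and $K\ge1$. If $i\in\mathcal N$ and $j\in\mathcal Z$, then by (3.10) it is at least
$$\|e_j\|^2+\|\Delta e\|^2-\|\Delta e\|\|e_j\|\ge0.$$
Thus $\{(v_i,b_i/\lambda)\}$ is monotone. Lemma 2.2 supplies $B$ and proves (c).

Under the hypothesis of (a), we have $e_i=-tw_i$. By (3.11), $w_i$ solves (3.3), and uniqueness gives (a).

For $j\in\mathcal Z$, we have $w_j-a_j=v_j+b_j$, so $J^B_\lambda(w_j-\lambda Aw_j)=v_j$. Hence $Dw_j=\frac c\delta e_j$ and $r(w_j)=(1-\frac c\delta)e_j$, which gives (b). $\square$

We can now prove the theorems.

*Proof of Theorem 3.1.* **The upper bounds.** From (3.4) and $\langle a,b\rangle\le\frac14\|a+b\|^2$,
$$\delta\limsup_{t\to0+}\|d_t\|^2\le\inf_{s>0}\tfrac14(s+L/s)^2=L.$$
This proves (i) when $\dim H=\infty$ or $L=0$.

Suppose that $\dim H<\infty$ and $L>0$, and take $s=\sqrt L$ in Proposition 3.4. Here $\Omega=\emptyset$ and $\operatorname{def}(u_t)\to0$, so compactness of bounded closed sets forces $\|u_t\|\to\infty$. Choose $t_n\to0$ along which $\|d_t\|$ tends to its upper limit and
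$$(d_t,\ X_t,\ U_t,\ E_t,\ u_t/\|u_t\|)\longrightarrow(g,X,U,E,\xi).$$
We may assume that $g\neq0$. Monotonicity of $e$ gives
$$\langle e(u_{t_m})-e(u_{t_n}),u_{t_m}-u_{t_n}\rangle\ge0.$$
Divide by $\|u_{t_n}\|$ and let $n\to\infty$. This gives $\langle e(u_{t_m}),\xi\rangle\le0$ for every $m$, and hence $\langle E,\xi\rangle\le0$. Since $U=\|U\|\xi$, we obtain $\langle E,U\rangle\le0$.

By (3.5), $X$ and $U$ lie in $g^\perp$. Let $E'$ be the projection of $E$ onto $g^\perp$. Then (3.4) yields
$$\delta\|g\|^2\le\langle X+E',U-X\rangle\le\tfrac14\|U+E'\|^2,$$
where
$$U,E'\in g^\perp,\qquad\|U\|,\|E'\|\le\sqrt L,\qquad\langle U,E'\rangle\le0.$$
These conditions imply $\|U+E'\|^2\le2L$. If $g^\perp$ is a line, they imply $\|U+E'\|^2\le L$. If $g^\perp=\{0\}$, then $U+E'=0$. This proves (i).

For the examples, fix a unit vector $\nu$, and apply Proposition 3.5 with $H_0=\mathbb R\nu$ and $H_1=\nu^\perp$. To prove (ii), it suffices to obtain $L\le\ell$ and $\limsup\|d_t\|^2\ge\theta_H\ell/\delta$. Part (i) then forces equality in both.

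**The example in infinite dimension.** Let $(\xi_k)_{k\ge1}$ be orthonormal in $H_1$. The family $\mathcal N$ consists of the single triple $(\sqrt{\ell/\delta}\,\nu,0,0)$. The family $\mathcal Z$ is given by
$$p_k=(\ell k+1/k)\xi_k,\qquad e_k=\xi_k/k.$$
We have $\langle e_k,p_k\rangle=\ell+\|e_k\|^2$, which is (3.10). Orthogonality gives (3.9) within $\mathcal Z$. By (a),
$$x_t=0,\qquad d_t=\sqrt{\ell/\delta}\,\nu\qquad\text{for every }t.$$
By (b),
$$\operatorname{def}(w_k)=1/k,\qquad\|w_k\|/k\to\ell.\tag{3.12}$$
Given $\ell'>\ell$ and large $R$, the index $k=\lfloor R/\ell'\rfloor$ satisfies $\|w_k\|\le R$. Hence $L\le\ell'$, and so $L\le\ell$.

**The example in finite dimension at least three.** Let $\xi,\zeta\in H_1$ be orthonormal. Index $\mathcal N$ by $\sigma\in(0,1)$ and $\mathcal Z$ by the integers $k\ge1$, and put
$$g_\sigma=\sqrt{\frac{\ell}{2\delta}}\,\nu,\qquad p_\sigma=\frac12\sqrt{\frac\ell\sigma}\,(\xi-\zeta),\qquad e_\sigma=-\sigma p_\sigma,$$
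$$p_k=R_k\xi,\qquad e_k=\frac\zeta k,\qquad R_k=\frac k\ell\,(\ell+k^{-2})^2.$$
Within $\mathcal N$, the coefficients of $\xi-\zeta$ in $p_\sigma$ and $e_\sigma$ both decrease with $\sigma$, so (3.9) holds. Within $\mathcal Z$, both sides of (3.9) vanish. For a mixed pair, the arithmetic–geometric mean inequality gives
$$\begin{aligned}\langle e_\sigma-e_k,p_\sigma-p_k\rangle&=-\frac\ell2+\frac{R_k}{2}\sqrt{\ell\sigma}+\frac1{2k}\sqrt{\frac\ell\sigma}\\&\ge-\frac\ell2+\sqrt{\frac{\ell R_k}{k}}=\frac\ell2+\frac1{k^2}.\end{aligned}$$
This is (3.10). By (a), $d_t\to\sqrt{\ell/(2\delta)}\,\nu$. Again (3.12) holds, so $L\le\ell$.

**The planar example and part (iii).** Identify a line in $H_1$ with $\mathbb R$. Let $(\ell_k)$ be positive and nondecreasing, with $\ell_{k+1}/(k\ell_k)\to0$. Put
$$R_k=k!,\qquad\varepsilon_k=\frac{\ell_k}{R_{k+1}},\qquad\beta_k=2\max\Big\{\frac{R_k}{R_{k+1}},\frac{\varepsilon_{k+1}}{\varepsilon_k}\Big\}+\frac4{R_{k+1}}.$$
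Both $\varepsilon_k$ and $\beta_k$ tend to zero. Discard finitely many indices so that $\varepsilon_k\le1$ and $\beta_k\le1/2$. Use the triples
$$\mathcal N:\ \Big(\sqrt{\frac{(1-\beta_k)\ell_k}{4\delta}}\,\nu,\ \frac{R_{k+1}}2,\ -\frac{\varepsilon_k}2\Big),\qquad\qquad\mathcal Z:\ (0,R_j,-\varepsilon_j).$$

Condition (3.9) holds within $\mathcal Z$ because $R_j$ and $-\varepsilon_j$ increase. For $k<m$ in $\mathcal N$, we have $\varepsilon_k\ge4\varepsilon_m$ and $R_{k+1}\le R_{m+1}/4$. Therefore
$$\tfrac14(\varepsilon_k-\varepsilon_m)(R_{m+1}-R_{k+1})\ge\tfrac9{16}\ell_m\ge\delta\|g_k-g_m\|^2.$$

Condition (3.10) requires that
$$P_{kj}:=\Big(\varepsilon_j-\frac{\varepsilon_k}2\Big)\Big(\frac{R_{k+1}}2-R_j\Big)-\varepsilon_j^2\ge\frac{(1-\beta_k)\ell_k}4.$$
This follows from the definition of $\beta_k$ and the estimates
$$P_{kj}\ge\varepsilon_j\Big(\frac{R_{k+1}}4-\frac{R_k}2-1\Big)\ge\frac{\ell_k}4\Big(1-\frac{2R_k}{R_{k+1}}-\frac4{R_{k+1}}\Big)\qquad(j\le k),$$
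$$P_{kj}\ge\Big(\frac{\varepsilon_k}2-\varepsilon_{k+1}\Big)\frac{R_{k+1}}2-\varepsilon_k=\frac{\ell_k}4\Big(1-\frac{2\varepsilon_{k+1}}{\varepsilon_k}-\frac4{R_{k+1}}\Big)\qquad(j>k).$$

For large $k$, define $t_k>0$ by $t_k/(1+Kt_k)=\varepsilon_k/R_{k+1}$. Then $t_k\to0$, and (a) gives
$$\|d_{t_k}\|^2\ge\frac{(1-\beta_k)\ell_k}{4\delta}.$$
By (b), the point $R_k-K\varepsilon_k$ has defect $\varepsilon_k$. Its norm is at most $R_k$ for large $k$, so
$$\eta(R)\le\varepsilon_k\le\ell_k/R\qquad(R_k\le R\le R_{k+1}).$$
The choice $\ell_k=\ell$ proves (ii) in dimension two.

For (iii), take $\ell_k=\min\{k,\inf_{R\ge k!}\omega(R)\}$ for large $k$. This sequence is nondecreasing, tends to infinity, and satisfies $\ell_{k+1}/(k\ell_k)\le2/\ell_k\to0$. The last two displays give the assertion. $\square$

*Proof of Theorem 3.2.* (i) Put $e_t=-tx_t$, and let $\Delta$ denote the value at $t$ minus the value at $t'$. Lemma 2.3, the inclusion (3.3) and inverse strong monotonicity of $D$ give
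$$\langle\Delta e,\Delta x+\Delta d\rangle\ge\delta\|\Delta d\|^2.$$
With $p_t=x_t+e_t/(4\delta)$ and $g_t=d_t-e_t/(2\delta)$, completing the square turns this into
$$\langle\Delta e,\Delta p\rangle\ge\delta\|\Delta g\|^2.\tag{3.13}$$
Here $e_t=-\sigma_tp_t$, where $1/\sigma_t=1/t-1/(4\delta)>0$. Set
$$\tau_t=-\tfrac12\log\sigma_t,\qquad h_t=\sqrt{\sigma_t/\delta}\,\|p_t\|.$$
Expanding (3.13) and applying the Cauchy–Schwarz inequality, we get
$$\|g_t-g_{t'}\|^2+h_t^2+h_{t'}^2\le2h_th_{t'}\cosh(\tau_t-\tau_{t'}).$$
If one $h_t$ vanishes, all do, and $x_t\equiv0$. Otherwise (2.3) shows that $\Gamma(\tau_t)=(g_t,h_t)$ is $1$-Lipschitz. Restrict it to a half-line $[\tau_*,\infty)$ with $\tau_*>0$, and extend it to $[0,\tau_*]$ by its value at $\tau_*$.

Writing $\hat h_t=\sqrt{t/\delta}\,\|x_t\|$, we have
$$\|g_t-d_t\|=\sqrt{\frac t{4\delta}}\,\hat h_t,\qquad h_t=\sqrt{1-\frac t{4\delta}}\,\hat h_t,\qquad\tau_t=\tfrac12\log\tfrac1t+O(t).$$
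Now (3.2) follows from (2.4) and the triangle inequality.

(ii) Write $\Gamma(\tau)=(g_\tau,h_\tau)$, and choose a unit vector $\xi\in H_1=H_0^\perp$. Take $\mathcal N=[0,\infty)$, $\mathcal Z=\emptyset$ and
$$p_\tau=\sqrt\delta\,h_\tau\exp(\tau)\,\xi,\qquad e_\tau=-\sqrt\delta\,h_\tau\exp(-\tau)\,\xi.$$
Then
$$\langle e_\tau-e_{\tau'},p_\tau-p_{\tau'}\rangle=\delta\big(2h_\tau h_{\tau'}\cosh(\tau-\tau')-h_\tau^2-h_{\tau'}^2\big),$$
so (3.9) is exactly the Lipschitz condition on $\Gamma$. For $\tau=\frac12\log(K+1/t)$, Proposition 3.5(a) gives
$$\|d_t-g_\tau\|\le c\sqrt{t/\delta}\,h_\tau,\qquad\sqrt{t/\delta}\,\|x_t\|=\frac{h_\tau}{\sqrt{1+Kt}}.$$
Since $\tau=\frac12\log\frac1t+O(t)$, (3.2) follows as before. $\square$

For example, the curve $\Gamma(\tau)=(\sin\tau\cdot\nu,1)$ gives a planar problem with $tx_t\to0$ and $d_t=\sin(\frac12\log\frac1t)\,\nu+o(1)$.

**Corollary 3.6.** *Suppose that $\eta(R)=o(1/R)$. Then $x_t-Sx_t\to0$, $x_t-y_t\to0$ and $\operatorname{def}(x_t)\to0$. If also $\Omega=\emptyset$, then $\|x_t\|\to\infty$.*

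*In every dimension greater than one, the first three limits can all fail under the weaker assumptions $\eta(R)=O(1/R)$ and $\liminf_{R\to\infty}R\eta(R)=0$.*

*Proof.* Theorem 3.1 gives $d_t\to0$. Nonexpansiveness of the resolvent gives $\operatorname{def}(x_t)\le2\|d_t\|+t\|x_t\|$, which tends to zero by Proposition 3.4. If $x_{t_n}$ is bounded for some $t_n\to0$, its weak cluster points belong to $\Omega$. This follows from the demiclosedness principle [1, Lemma 2.3], applied to $S$ and $J^B_\lambda(I-\lambda A)$.

For the last assertion, use the planar construction with $\ell_k=\ell$. It satisfies $R_k\eta(R_k)\le\ell/(k+1)$, while $\operatorname{def}(x_t)\ge\|d_t\|\not\to0$. $\square$

No rate is needed if the two solution sets themselves approach each other.

**Corollary 3.7.** *If $F(S)$ and $(A+B)^{-1}0$ are nonempty, then*
$$\limsup_{t\to0+}\|d_t\|\le\delta^{-1}\inf\{\|z_2-z_1\|:z_1\in F(S),\ z_2\in(A+B)^{-1}0\}.$$

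*Proof.* Add (3.6) with $u=z_2$ to (3.7) with $u=z_1$:
$$\delta\|d_t\|^2\le t\langle x_t,z_2-d_t-x_t\rangle+\langle d_t,z_2-z_1\rangle\le\frac t4\|z_2-d_t\|^2+\|d_t\|\|z_2-z_1\|.$$
Thus $d_t$ is bounded for small $t$. Let $t\to0+$ and take the infimum. $\square$

## 4. Applications

We now turn to the equilibrium problems of [1, Section 4]. Call $G:C\times C\to\mathbb R$ *admissible* if, for all $x,y,z\in C$:

- (E1) $G(x,x)=0$;
- (E2) $G(x,y)+G(y,x)\le0$;
- (E3) $\limsup_{s\downarrow0}G(sz+(1-s)x,y)\le G(x,y)$;
- (E4) $G(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 4.1** (see [1, Lemmas 4.1–4.3]). *Let $G$ be admissible and $\lambda>0$. For each $x\in H$ there is exactly one point $z=T_\lambda x\in C$ such that*
$$G(z,y)+\lambda^{-1}\langle y-z,z-x\rangle\ge0\qquad\text{for all }y\in C.$$
*Moreover, $T_\lambda=J_\lambda^B$ for a maximal monotone operator $B$ with domain in $C$.*

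The constants of Theorem 3.1 remain optimal in this smaller class.

**Corollary 4.2.** *Let $G$ be admissible, let $S:C\to C$ be a $\rho$-strict pseudocontraction, and let $0<\kappa<1$ and $\lambda>0$. Define*
$$x_t=\frac{\kappa(1-\rho)}{1-\kappa\rho}Sx_t+\frac{1-\kappa}{1-\kappa\rho}T_\lambda\big((1-t)x_t\big),\qquad0<t<1.$$
*Define $L$ by (2.2), with $\operatorname{def}(u)=\|Du\|+\|u-T_\lambda u\|$. If $L<\infty$, then*
$$\limsup_{t\to0+}\big\|x_t-T_\lambda\big((1-t)x_t\big)\big\|^2\le\frac{2\kappa}{1+\kappa}\,\theta_HL.$$
*If $\dim H\ge2$, every value $L\in(0,\infty)$ occurs with equality for some $S$ and some admissible $G$ on $C=H$.*

*Proof.* The bound is Theorem 3.1(i) with $A=0$ and $\gamma=0$.

For equality, take the examples of Theorem 3.1(ii) with $\gamma=0$. Their families $(g_i)$ and $(e_i)$ are bounded. By Proposition 3.5(c) and Lemma 2.2, $B$ has bounded range and domain $H$. Hence
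$$G(x,y)=\sup_{b\in Bx}\langle b,y-x\rangle$$
is finite. Conditions (E1) and (E4) are immediate, and (E2) follows from monotonicity.

To check (E3), let $z_n\to x$, and choose $b_n\in Bz_n$ within $1/n$ of the supremum defining $G(z_n,y)$. The sequence $(b_n)$ is bounded, and its weak cluster points lie in $Bx$ by maximality. Thus $\limsup G(z_n,y)\le G(x,y)$.

Finally, if $z=J^B_\lambda x$, then $(x-z)/\lambda\in Bz$. So $z$ satisfies the inequality in Lemma 4.1, and $T_\lambda=J_\lambda^B$. The net and the defect are therefore those of the original example. $\square$
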